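# A two-pass regression without factors: the value of no-arbitrage for predicting stock returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the absence of arbitrage helps to predict individual stock returns. Suppose that no portfolio has a conditional Sharpe ratio above $\theta$, and that each stock has its own expected-return function in an arbitrary class. In a large cross-section, the minimax prediction risk is then that of a single time-series regression whose noise variance has been multiplied by $\theta^2/(1+\theta^2)$. This holds up to arbitrarily small relative errors and a remainder that does not depend on the complexity of the stock-specific dynamics. We assume no factor structure, and returns may be arbitrarily dependent across stocks. The main condition is that characteristics are independent across stocks given an aggregate state. A penalized two-pass regression attains the bound, and observing the true factor does not improve it in the worst case. For sparse linear specifications, we also give a linear-time procedure.

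## 1 Introduction

The arbitrage pricing theory (Ross, 1976; Chamberlain and Rothschild, 1983) ties expected excess returns, which are hard to measure, to covariances, which are easier to measure. The two-pass regression of Black, Jensen and Scholes (1972) and Fama and MacBeth (1973) exploits this link when the factors are observed. Gagliardini, Ossola and Scaillet (2016) extend it to large panels with time-varying loadings and risk premia. Bakalli, Guerrier and Scaillet (2023), henceforth BGS, select the drivers of the loadings stock by stock, with a group penalty built from the no-arbitrage restrictions. In their four-factor application, the groups reduce the number of candidate models from $2^{194}$ to $2^{97}$, and prediction errors fall. They conclude that no-arbitrage helps prediction. Their theory gives a first-pass limit distribution and consistency of the risk premia for a fixed number of covariates. It leaves open how large the gain in prediction can be, and whether it requires the right factors and the right model for the loadings.

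This paper answers both questions. We express no-arbitrage as a bound $\theta$ on Sharpe ratios that is uniform in the number $n$ of stocks, and we set
$$\eta=\frac{\theta^2}{1+\theta^2}.$$
With monthly data and a maximal annual Sharpe ratio of one, $\eta=1/13$. We obtain three results.

First, any time-series forecasting rule can be made to perform as if the noise variance were multiplied by $\eta$ (Theorem 1). We observe no factor, and we do not model the loadings or bound the number of factors.

Second, for every class of expected-return functions, the multiplier $\eta$ cannot be improved (Theorem 2). The lower bound holds in a one-factor economy with an observed factor and a known risk premium. In the minimax sense, the Sharpe ratio bound alone therefore delivers the stock-specific gain of a correctly specified factor model.

Third, with $M$ candidate functions per stock, $T$ dates and $n\ge T$, no-arbitrage changes the worst-case risk, in units of return variance, from
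$$\min\Big\{\eta,\frac{\log M}{T}\Big\}\qquad\text{to}\qquad\min\Big\{\eta,\frac{\eta\log M+\bar p}{T}\Big\}$$
(Proposition 2). Here $\bar p$ measures the size of the aggregate state. Apart from that term, no-arbitrage acts as if $M$ were replaced by $M^{\eta}$.

The argument is as follows. Multiplying returns by the return $G_t$ on an efficient portfolio preserves their conditional means and scales their second moments by $\eta$. The path $G_1,\dots,G_T$ is unknown, but all stocks share it. Our first pass fits each stock under every candidate path, and our second pass chooses a path on later dates. The number of candidates is exponential in $T$, and the stocks may all move together, so the usual bounds for model selection give nothing. The key step (Lemma 2) shows that choosing among $e^L$ forecasts of the whole cross-section on $m$ dates costs only $\bar p(1+L/n)/m$, whatever the dependence among returns.

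The multiplier $\eta$ is classical for constant loadings on observed tradable factors, where it scales the idiosyncratic part of the estimation variance; see Sarisoy, de Goeij and Werker (2024) for efficiency gains of this kind. MacKinlay and Pástor (2000) use the link between means and covariances when one factor is omitted, and Kozak, Nagel and Santosh (2020) use it to shrink a discount factor. Conditional models with latent factors are estimated by Kelly, Pruitt and Su (2019), Gagliardini and Ma (2020), Chen, Roussanov and Wang (2021) and Zaffaroni (2025). These papers postulate a small number of factors. The idea of forecasting the product of a return and an efficient portfolio return is in Chen, Pelger and Zhu (2024). Running a learner under all values of a hidden quantity and then validating is a device of Hopkins, Kane, Lovett and Mahajan (2022). Bounding selection bias by information follows Russo and Zou (2016), whose bound would give $L/m$ here. To our knowledge, Lemma 2 and the minimax value of a Sharpe ratio bound without a factor model are new.

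Section 2 specifies the economy. Section 3 presents the two passes and their oracle inequality. Section 4 gives the minimax results and the linear-time procedure, and Section 5 concludes. Appendix A contains regularity conditions and standard facts, and Appendices B to F contain the proofs.

## 2 Model specification

Let $R_{i,t}$ be the excess return on stock $i=1,\dots,n$ at date $t$, and let $R_t$ be the vector of these returns. The investors' information $\mathcal F_{t-1}$ contains the instruments $W_{i,t}=(Z_{t-1},Z_{i,t-1})$, where $Z_{t-1}\in\mathbb R^p$ is common and $Z_{i,t-1}\in\mathbb R^q$ is specific to the stock. We write $W_t=(W_{i,t})_{i\le n}$, and each $W_{i,t}$ has law $P_W$. The target is $\mu=(\mu_1,\dots,\mu_n)$, where
$$\mu_i(w)=\mathbb E[R_{i,t}\mid W_{i,t}=w].$$
For a vector $g$ of $n$ functions, we set $\|g\|^2=n^{-1}\sum_i\int g_i^2\,dP_W$. Thus $\|\hat\mu-\mu\|^2$ is the excess mean squared prediction error of $\hat\mu$ at an independent date, averaged over stocks. For a single function, $\|\cdot\|$ is the $L^2(P_W)$ norm. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive universal constants.

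**Assumption A.1** (No-arbitrage). *There are random variables $G_t$ such that, for all $i$ and $t$,*
$$\mathbb E[G_tR_{i,t}\mid\mathcal F_{t-1}]=\mathbb E[R_{i,t}\mid\mathcal F_{t-1}],\qquad \mathbb E[G_t^2\mid\mathcal F_{t-1}]\le\eta .$$

This says exactly that no portfolio has a conditional Sharpe ratio above $\theta>0$ (Hansen and Richard, 1987; Hansen and Jagannathan, 1991). Indeed, that bound means that the squared conditional mean of each portfolio return is at most $\eta$ times its conditional second moment. Assumption A.1 implies this by the Cauchy–Schwarz inequality. Conversely, we can take for $G_t$ the conditional projection of the constant 1 on the portfolio returns. The case $\theta=\infty$, with $\eta=1$ and $G_t=1$, imposes no restriction.

The model of BGS is a special case. There, $R_{i,t}=b_{i,t}^\top(f_t+\nu_t)+\varepsilon_{i,t}$, with risk premia $\lambda_t=\nu_t+\mathbb E[f_t\mid\mathcal F_{t-1}]$ and conditional factor variance $\Omega_t$. If $\lambda_t^\top\Omega_t^{-1}\lambda_t\le\theta^2$, Assumption A.1 holds with $G_t=\lambda_t^\top(\Omega_t+\lambda_t\lambda_t^\top)^{-1}(f_t+\nu_t)$.

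**Assumption A.2** (Scale of returns). *For all $i$ and $t$,*
$$\text{(i) }\ \mathbb E[R_{i,t}^2\mid W_{i,t}]\le\sigma^2,\qquad\text{(ii) }\ \mathbb E[G_t^2R_{i,t}^2\mid W_{i,t}]\le\eta\sigma^2 .$$

Both parts follow from Assumption A.1 if $|R_{i,t}|\le\sigma$, or more generally if $\mathbb E[R_{i,t}^2\mid W_{i,t},G_t]\le\sigma^2$. For conditionally Gaussian returns, they hold with $\sigma^2$ equal to three times a bound on the conditional second moments.

Each $\mu_i$ belongs to a class $\mathcal H$ of functions bounded by $\sigma$. The class is otherwise arbitrary, and we assume no link between $\mu_i$ and $\mu_j$. The bound costs nothing, since Assumptions A.1 and A.2 give $|\mu_i|\le\sqrt\eta\,\sigma$. Let $\overline{\mathcal H}$ be the closed convex hull of $\mathcal H$ in $L^2(P_W)$. Let $\mathcal L$ be the linear span of the elements of $\overline{\mathcal H}$ and of their pairwise products.

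**Assumption A.3** (Aggregate state). *There are $\mathcal F_{t-1}$-measurable random vectors $S_t$ and a number $\bar p\ge1$ such that:*

*(i) given $S_t$, the instruments $W_{1,t},\dots,W_{n,t}$ are independent;*

*(ii) $\mathbb E[h(W_{i,t})^2\mid S_t]\le\bar p\,\|h\|^2$ almost surely, for every $i$ and every $h\in\mathcal L$.*

The state need not be observed, and the assumption does not restrict the dependence among returns. If $S_t$ takes $\bar p$ equally likely values, part (ii) holds for all square-integrable functions.

In BGS, $\mu_i$ is a polynomial of degree at most two in $Z_{t-1}$, so the elements of $\mathcal L$ have degree at most four. Take $S_t=Z_{t-1}$ bounded. Suppose that the conditional law of $Z_{i,t-1}$ has a density between $1/c_1$ and $c_1$ with respect to its marginal law. Then part (ii) holds with $\bar p=c_1^2c_2$, where $c_2$ is the largest ratio of the squared essential supremum to the second moment among such polynomials in $Z_{t-1}$. This value involves neither the number $q$ of characteristics nor the way in which they enter.

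## 3 Estimation and selection

We fix a tolerance $\epsilon\in(0,1]$. The first pass uses the dates $1,\dots,T$. The second pass uses the $m$ dates in $\mathcal T=\{T+\tau,T+2\tau,\dots,T+m\tau\}$. The spacing $\tau$ accommodates serial dependence, which we measure by the coefficient $\beta_{\rm mix}(\tau)$ of Assumption B.1 in Appendix A. For independent dates, $\tau=1$ and $\beta_{\rm mix}(1)=0$.

### 3.1 First-pass regression

Let $\mathcal A$ be any measurable rule, possibly randomized, that maps $T$ pairs of instruments and responses to an element of $\overline{\mathcal H}$. A LASSO, an overlap group LASSO or a neural network qualifies after projection on $\overline{\mathcal H}$, which can only reduce its error. Each $u\in\mathbb Z^T$ encodes the candidate path $(\sqrt{\epsilon\eta}\,u_t)_{t\le T}$. The first pass computes
$$g_i^u=\mathcal A\big((W_{i,t},\sqrt{\epsilon\eta}\,u_tR_{i,t})_{t\le T}\big),\qquad i=1,\dots,n. \tag{1}$$
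We attach to $u$ the weight
$$\ell(u)=\epsilon|u|^2+T\log\big(1+\sqrt{\pi/\epsilon}\big). \tag{2}$$
Since $\sum_{j\in\mathbb Z}e^{-\epsilon j^2}\le1+\sqrt{\pi/\epsilon}$, we have $\sum_ue^{-\ell(u)}\le1$.

To define the benchmark, we round the true path at random. Let $U_t=\lfloor G_t/\sqrt{\epsilon\eta}+\upsilon_t\rfloor$, where the $\upsilon_t$ are uniform on $(0,1)$ and independent of each other and of the economy. Set $U=(U_t)_{t\le T}$ and $Y_{i,t}=\sqrt{\epsilon\eta}\,U_tR_{i,t}$.

**Lemma 1** (Noise reduction). *Under Assumptions A.1 and A.2,*
$$\mathbb E[Y_{i,t}\mid\mathcal F_{t-1}]=\mathbb E[R_{i,t}\mid\mathcal F_{t-1}],\qquad \mathbb E[Y_{i,t}^2\mid W_{i,t}]\le(1+\epsilon/4)\,\eta\sigma^2,\qquad \mathbb E\,\ell(U)\le CT/\epsilon .$$

All three statements follow because, given the economy, $\sqrt{\epsilon\eta}\,U_t$ has mean $G_t$ and variance at most $\epsilon\eta/4$. The infeasible forecast $g^U$ thus applies $\mathcal A$ to responses with the right conditional mean and about $\eta$ times the original second moment. As the rounding is unbiased, we need no continuity of $\mathcal A$.

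### 3.2 Second-pass regression

Let $\tilde R_{i,t}$ be $R_{i,t}$ clipped to $[-B,B]$, where $B\ge\sigma$. We measure the bias from clipping by
$$\chi^2=\frac1n\sum_i\mathbb E\Big[\big(\mathbb E[R_{i,t}-\tilde R_{i,t}\mid W_{i,t}]\big)^2\Big].$$
It is zero if returns are bounded by $B$. In general $\chi\le\sigma^2/(4B)$, because $(|x|-B)_+\le x^2/(4B)$. The second pass is the penalized pooled regression
$$\hat u\in\operatorname*{argmin}_u\ \frac1{mn}\sum_{t\in\mathcal T}\sum_i\big(\tilde R_{i,t}-g_i^u(W_{i,t})\big)^2+\delta\,\ell(u),\qquad\delta=\frac{960\,\bar pB^2}{\epsilon mn}, \tag{3}$$
and our forecast is $\hat\mu=g^{\hat u}$. With the weights (2), the penalty is a ridge penalty on the path.

The next lemma controls overfitting in (3). We write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 2** (Selection under arbitrary cross-sectional dependence). *Let $(S_t,W_t,V_t)$, $t=1,\dots,m$, be i.i.d., with $(S_t,W_t)$ as in Assumption A.3, $V_t\in[-b,b]^n$ and $n^{-1}\mathbb E|V_t|^2\le v$. Let $\{g^u\}$ be a fixed finite subset of $\mathcal L^n$ with $|g_i^u|\le b$. Set*
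$$\Lambda_t(g)=\frac1n\sum_iV_{i,t}\,g_i(W_{i,t}),\qquad\Lambda(g)=\mathbb E\Lambda_t(g)\quad\text{for fixed }g.$$
*Then, for every random index $J$ and every $\alpha\in(0,1]$,*
$$\mathbb E\Big[\frac1m\sum_t\Lambda_t(g^J)-\Lambda(g^J)\Big]\le\alpha\,\mathbb E\|g^J\|^2+\frac{\bar p}{\alpha m}\Big(\frac v2+\frac{8b^2\operatorname{Ent}(J)}{n}\Big).$$

The law of $V_t$ given the instruments is otherwise unrestricted. For instance, $V_t$ can be a common shock times one of the candidates. The entropy is nevertheless divided by $mn$, as if all observations were independent.

**Proposition 1** (Oracle inequality). *Suppose that Assumptions A.2(i), A.3 and B.1 hold. Let $\{g^u\}\subset\overline{\mathcal H}^{\,n}$ be any countable list of forecasts computed from dates $1,\dots,T$, with fixed weights such that $\sum_ue^{-\ell(u)}\le1$. Then, for every random index $U$, the forecast selected by (3) satisfies*
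$$\mathbb E\|\hat\mu-\mu\|^2\le(1+\epsilon)\,\mathbb E\|g^U-\mu\|^2+\frac C\epsilon\Big\{\frac{\bar p}{m}\Big(\sigma^2+\frac{B^2\,\mathbb E\ell(U)}n\Big)+\chi^2\Big\}+4\sigma^2m\beta_{\rm mix}(\tau).$$

Inserting the bound on $\mathbb E\ell(U)$ from Lemma 1 gives our first main result.

**Theorem 1** (Feasible noise reduction). *Suppose that Assumptions A.1 to A.3 and B.1 hold, and take $m=\lceil\epsilon T/\tau\rceil$. For every first-pass rule $\mathcal A$, the two-pass regression (1)–(3) satisfies*
$$\mathbb E\|\hat\mu-\mu\|^2\le(1+\epsilon)\,\mathbb E\|g^U-\mu\|^2+\frac C{\epsilon^3}\Big\{\tau\bar p\Big(\frac{\sigma^2}T+\frac{B^2}n\Big)+\chi^2\Big\}+4\sigma^2m\beta_{\rm mix}(\tau),$$
*where $g^U$ is obtained by applying $\mathcal A$ to the responses $Y_{i,t}$ of Lemma 1.*

The path of $G_t$ need not be identified, and we do not claim that $\hat u$ estimates it.

Proposition 1 has two further consequences. First, we can add the forecast fitted on raw returns to the list, with weight $\log2$, and raise the other weights by $\log 2$. The procedure then matches that forecast, in the sense of Proposition 1, even if Assumption A.1 is false. Second, let $u$ range over all tables of $K$ factor returns recorded with $N$ possible values each, so that $\ell(u)=KT\log N$. Any procedure that uses the true factors, including that of BGS, can then be matched without them. The term $B^2/n$ is simply multiplied by $K\log N$.

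## 4 Prediction performance

In this section, dates are independent (Assumption B.2).

### 4.1 The minimax value of no-arbitrage

Fix a class $\mathcal H$ and a law of $(S_t,W_t)$ that satisfy Assumption A.3. Let
$$\mathcal R_{n,T}(\theta)=\inf_{\hat\mu}\ \sup\ \mathbb E\|\hat\mu-\mu\|^2 .$$
The infimum is over forecasts based on $(W_t,R_t)_{t\le T}$. The supremum is over economies that satisfy Assumptions A.1, A.2 and B.2, with all $\mu_i$ in $\mathcal H$.

We compare this with one ordinary regression. Let
$$r_T(v)=\inf_{\hat h}\ \sup\ \mathbb E\|\hat h-h\|^2,$$
where $\hat h$ is based on $T$ independent copies of $(W,Y)$. The supremum is over laws such that $W\sim P_W$, $h=\mathbb E[Y\mid W=\cdot\,]\in\mathcal H$, $\mathbb E[Y^2\mid W]\le v$, and $Y$ has a Lebesgue density given $W$. An empty supremum is zero.

**Theorem 2** (Value of no-arbitrage). *For every such class $\mathcal H$, all $n,T\ge1$, $\theta\in(0,\infty]$ and $\epsilon\in(0,1]$,*
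$$\mathcal R_{n,T}(\theta)\ \ge\ r_T(\eta\sigma^2), \tag{4}$$
$$\mathcal R_{n,T+\lceil\epsilon T\rceil}(\theta)\ \le\ (1+\epsilon)\,r_T\big((1+\epsilon)\eta\sigma^2\big)+\frac{C\sigma^2}{\epsilon^3}\Big(\frac{\bar p}T+\sqrt{\frac{\bar p}n}\Big). \tag{5}$$
*Inequality (4) remains true for economies with one tradable factor and uncorrelated errors, when the forecaster observes the factor and knows its risk premium. For economies with returns bounded by $B\ge\sigma$, the term $\sigma^2\sqrt{\bar p/n}$ in (5) can be replaced by $B^2\bar p/n$.*

Without the restriction, the benchmark is $r_T(\sigma^2)$. Indeed, (4) gives $\mathcal R_{n,T}(\infty)\ge r_T(\sigma^2)$, and treating the stocks separately gives $\mathcal R_{n,T}(\infty)\le r_T((1+\epsilon)\sigma^2)$. No-arbitrage thus replaces $\sigma^2$ by $\eta\sigma^2$.

Suppose that $\mathcal H$ consists of the elements of a cone that are bounded by $\sigma$, as for sparse and group-sparse linear specifications. Rescaling $Y$ then gives $r_T(\eta\sigma^2)=\eta\,r_T(\sigma^2)$, so the leading term of the risk is itself multiplied by $\eta$.

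### 4.2 Number of possible models

A Sharpe ratio bound also forces expected returns to be small. The next result shows that this does not explain the gain, since it imposes the same bound on $\mu_i$ with and without no-arbitrage. It also shows that the term $\bar p/T$ is necessary.

**Proposition 2** (Finitely many models). *Let $\bar p$ be an integer, $M\ge2^{\bar p+1}$ and $n\ge T$. Consider economies with independent dates and $|R_{i,t}|\le\sigma$. Take the largest minimax risk over all instrument laws and all classes of at most $M$ functions bounded by $\sqrt\eta\,\sigma$ that satisfy Assumption A.3. Up to universal constants, it equals*
$$\sigma^2\min\Big\{\eta,\frac{\eta\log M+\bar p}T\Big\}\quad\text{under Assumption A.1},\qquad\sigma^2\min\Big\{\eta,\frac{\log M}T\Big\}\quad\text{without it}.$$

The zero forecast has risk at most $\eta\sigma^2$. To do much better in the worst case, an unrestricted forecaster needs $T\gg\eta^{-1}\log M$. Under no-arbitrage, $T\gg\log M+\bar p/\eta$ is necessary and sufficient. The cost of model complexity and the cost of weak signals are added instead of multiplied.

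This gain differs from the one pursued by the groups of BGS. Those groups restrict which coefficients can be nonzero. They do not tie the size of the intercept to that of the loadings, so they do not bound the Sharpe ratio. In our notation, they choose $\mathcal H$, and Theorem 2 applies on top of that choice.

### 4.3 Sparse specifications

The search in (3) can take exponential time. For a sparse linear specification $\mu_i=\beta_i^\top\phi$, with $d$ orthonormal covariates $\phi$ bounded by $\kappa$ and at most $s$ nonzero coefficients per stock, we can avoid it by estimating a portfolio directly. Define the managed returns
$$X_t=\frac1{\sigma\sqrt n}\big(R_{i,t}\,\phi(W_{i,t})\big)_{i\le n}\in\mathbb R^{nd},$$
and, for a large universal constant $c_0$,
$$\rho=c_0\Big\{\frac{\bar p\,(1+\eta\log(eT))}{\eta T}+\sqrt{\frac{\bar p\,d}{\eta nT}}\Big\},\qquad\omega=\frac1{\rho T}. \tag{6}$$
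On dates $1,\dots,T$, we run
$$a_0=0,\qquad a_t=a_{t-1}+\omega\,(1-a_{t-1}^\top X_t)X_t,\qquad\bar a=\frac1T\sum_{t=1}^Ta_t .$$
On the next $T$ dates, we compute
$$y_i=\frac1T\sum_{t=T+1}^{2T}(\bar a^\top X_t)\,R_{i,t}\,\phi(W_{i,t}).$$
Finally, $\hat\beta_i$ keeps the $s$ entries of $y_i$ that are largest in absolute value, and $\hat\mu_i=\hat\beta_i^\top\phi$. The cost is $O(ndT)$ operations.

**Proposition 3** (Linear-time procedure). *Under Assumptions A.1, B.2 and B.3,*
$$\mathbb E\|\hat\mu-\mu\|^2\le C\sigma^2\Big\{\frac{\eta\,\kappa^2s\log(2d)+\bar p\,(1+\eta\log(eT))}T+\sqrt{\frac{\eta\,\bar p\,d}{nT}}\Big\}.$$

The usual sparse rate $s\log(d)/T$ is multiplied by $\eta$, and the last term is at most $\bar p/T$ once $n\ge\eta dT$. The recursion is averaged stochastic gradient descent (Bach and Moulines, 2013) for the regression of 1 on returns (Britten-Jones, 1999). Its standard analysis requires a step of order at most $1/d$. Our step can be much larger, which is what allows $d$ to exceed $T$.

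## 5 Conclusions

In a large cross-section, a bound $\theta$ on Sharpe ratios multiplies the noise variance of the stock-specific prediction problem by $\theta^2/(1+\theta^2)$. The multiplier is the same for every class of models, and attaining it requires no knowledge of the factors. By contrast, no-arbitrage does not reduce the worst-case cost of learning common time variation.

The results have limits. We treat balanced panels, and we require conditional independence of the characteristics. The minimax statements concern independent dates. The constants in the remainders are too large to give numerical guarantees at the sample sizes of BGS. We do not know whether Theorem 1 can be achieved in polynomial time for an arbitrary first pass.

## References

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.

Bakalli, G., Guerrier, S. and Scaillet, O. (2023). A penalized two-pass regression to predict stock returns with time-varying risk premia. *Journal of Econometrics*, 237(2).

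Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP Probabilités et Statistiques*, 42.

Black, F., Jensen, M. and Scholes, M. (1972). The capital asset pricing model: some empirical tests. In *Studies in the Theory of Capital Markets*. Praeger.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance*, 54.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica*, 51.

Chen, L., Pelger, M. and Zhu, J. (2024). Deep learning in asset pricing. *Management Science*, 70.

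Chen, Q., Roussanov, N. and Wang, X. (2021). Semiparametric conditional factor models in asset pricing. arXiv:2112.07121.

Dümbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117.

Fama, E. and MacBeth, J. (1973). Risk, return, and equilibrium: empirical tests. *Journal of Political Economy*, 81.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences*, 39.

Gagliardini, P. and Ma, H. (2020). Extracting statistical factors when betas are time-varying. Working paper.

Gagliardini, P., Ossola, E. and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica*, 84.

Hansen, L. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy*, 99.

Hansen, L. and Richard, S. (1987). The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models. *Econometrica*, 55.

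Hopkins, M., Kane, D., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *COLT*.

Kelly, B., Pruitt, S. and Su, Y. (2019). Characteristics are covariances: a unified model of risk and return. *Journal of Financial Economics*, 134.

Kozak, S., Nagel, S. and Santosh, S. (2020). Shrinking the cross-section. *Journal of Financial Economics*, 135.

MacKinlay, A. C. and Pástor, L. (2000). Asset pricing models: implications for expected returns and portfolio selection. *Review of Financial Studies*, 13.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4.

Ross, S. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory*, 13.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Sarisoy, C., de Goeij, P. and Werker, B. (2024). Linear factor models and the estimation of expected returns. Finance and Economics Discussion Series, Federal Reserve Board.

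Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zaffaroni, P. (2025). Factor models for conditional asset pricing. *Journal of Political Economy*, 133(8).

## A Regularity conditions and auxiliary results

**Assumption B.1.** *The process $D_t=(S_t,W_t,R_t)$ is strictly stationary. We write $\beta_{\rm mix}(\tau)$ for the total variation distance between the joint law of $((D_t)_{t\le0},D_\tau)$ and the product of its two marginals.*

**Assumption B.2.** *The vectors $(S_t,W_t,R_t,G_t)$ are i.i.d. over $t$.*

**Assumption B.3.** *We have $|R_{i,t}|\le\sigma$ and $\mu_i=\beta_i^\top\phi$, where $\beta_i$ has at most $s$ nonzero entries. The functions $\phi_1,\dots,\phi_d$ are orthonormal in $L^2(P_W)$ and bounded by $\kappa$. Assumption A.3(i) holds, $\mathbb E[\phi(W_{i,t})\phi(W_{i,t})^\top\mid S_t]\preceq\bar pI$, and $n\ge\kappa^2d\log^2(\kappa^2dT)$.*

We use the following standard facts. The $\varsigma_i$ are independent symmetric signs, and KL is the Kullback–Leibler divergence.

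**F1** (Symmetrization and contraction with an offset; see Meir and Zhang, 2003). Let $W_1,\dots,W_n$ be independent and let $\psi$ be $b$-Lipschitz. Let $x_i^a(w)$ and $k(a)$ be bounded and continuous in an index $a$ that ranges over a compact Euclidean set. Then
$$\mathbb E\sup_a\Big\{\sum_i\big[\psi(x_i^a(W_i))-\mathbb E\psi(x_i^a(W_i))\big]-k(a)\Big\}\le\mathbb E\sup_a\Big\{2b\sum_i\varsigma_ix_i^a(W_i)-k(a)\Big\}.$$
To verify this, introduce an independent copy of the sample and split $k$ in halves. This bounds the left side by $\mathbb E\sup_a\{2\sum_i\varsigma_i\psi(x_i^a)-k(a)\}$. Averaging over one sign gives $\frac12\sup_{a,a'}\{K(a)+K(a')+2\psi(x_i^a)-2\psi(x_i^{a'})\}$, where $K$ collects the other terms. The last difference is at most $2b|x_i^a-x_i^{a'}|$, and symmetry in $(a,a')$ lets us drop the absolute value. We repeat this for each $i$.

**F2** (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). Let $N=\sup_a\sum_ix_i^a(W_i)$, with independent $W_i$ and $0\le x_i^a\le b$. Then $N/b$ is self-bounding, so $\log\mathbb Ee^{N/b}\le(e-1)\mathbb EN/b$. Hence $\Pr(N>2\mathbb EN+by)\le e^{-y}$.

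**F3** (Nemirovski's inequality; Dümbgen et al., 2010). For i.i.d. vectors $y_t\in\mathbb R^d$,
$$\mathbb E\Big|\frac1T\sum_{t\le T}y_t-\mathbb Ey_1\Big|_\infty^2\le \frac{C\log(2d)}{T}\,\mathbb E|y_1|_\infty^2 .$$

**F4** (Assouad's lemma; Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\{-1,1\}^N$ have divergence at most one whenever their indices differ in one coordinate. Then every estimator of the index has expected Hamming error at least $N/8$ under one of these laws.

**F5** (Fan, 1953). Let $\mathbb A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathbb P$ be convex. If a real function on $\mathbb A\times\mathbb P$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathbb A}\sup_{\mathbb P}=\sup_{\mathbb P}\min_{\mathbb A}$.

## B Proof of Lemma 2

Let $P_t$ be the conditional law of $J$ given the first $t$ triples, with $P_0$ the law of $J$. For a probability $Q$ on the list, set $g^Q=\sum_uQ(u)g^u$. Define $\Delta_t=g^{P_t}-g^{P_{t-1}}$.

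*Step 1: reduction to martingale increments.* Conditioning on the first $t$ triples gives $\mathbb E\Lambda_t(g^J)=\mathbb E\Lambda_t(g^{P_t})$. Independence across dates gives $\mathbb E\Lambda_t(g^{P_{t-1}})=\mathbb E\Lambda(g^{P_{t-1}})=\mathbb E\Lambda(g^J)$. The quantity to bound is therefore $m^{-1}\sum_t\mathbb E\Lambda_t(\Delta_t)$. Orthogonality of martingale increments and the chain rule for entropy give
$$\sum_t\mathbb E\|\Delta_t\|^2\le\mathbb E\|g^J\|^2,\qquad\sum_t\mathbb E\operatorname{KL}(P_t\|P_{t-1})\le\operatorname{Ent}(J). \tag{7}$$

*Step 2: removal of $V_t$.* Let $\gamma=\bar p/(\alpha m)$ and $\psi(x)=\sup_{|y|\le b}(yx-\gamma y^2/2)$. This function is $b$-Lipschitz, and $0\le\psi(x)\le x^2/(2\gamma)$. By its definition,
$$\Lambda_t(\Delta_t)\le\frac{\gamma}{2n}|V_t|^2+\frac1n\sum_i\psi\big(\Delta_{t,i}(W_{i,t})\big). \tag{8}$$
The last sum depends on $V_t$ only through $P_t$. We bound it uniformly over the possible values of $P_t$.

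*Step 3: a uniform bound.* Condition on the first $t-1$ triples and on $S_t$, and write $\mathbb E'$ for the conditional expectation. Then $P=P_{t-1}$ is fixed and the $W_{i,t}$ are independent. Set $\lambda=\alpha n/(8b^2\bar p)$. For $Q\ll P$, define
$$k(Q)=\frac\alpha2\sum_uQ(u)\|g^u\|^2+\frac{\operatorname{KL}(Q\|P)}\lambda,\qquad\Psi(Q)=\frac1n\sum_i\psi\big((g_i^Q-g_i^P)(W_{i,t})\big).$$
We apply F1. The resulting term in $g^P$ does not depend on $Q$ and has mean zero. With
$$x_u=\frac{2b}n\sum_i\varsigma_ig_i^u(W_{i,t})-\frac\alpha2\|g^u\|^2,$$
we obtain
$$\mathbb E'\sup_Q\{\Psi(Q)-\mathbb E'\Psi(Q)-k(Q)\}\le\mathbb E'\sup_Q\Big\{\sum_uQ(u)x_u-\frac{\operatorname{KL}(Q\|P)}\lambda\Big\}=\frac1\lambda\mathbb E'\log\sum_uP(u)e^{\lambda x_u}. \tag{9}$$
The equality is the Gibbs variational formula. We have $2b\lambda|g_i^u|/n\le1/4$, and $\cosh x\le1+x^2$ on that range. Assumption A.3 therefore gives
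$$\mathbb E'e^{\lambda x_u}\le\exp\Big\{\Big(\frac{4b^2\lambda^2\bar p}n-\frac{\lambda\alpha}2\Big)\|g^u\|^2\Big\}=1 .$$
By Jensen's inequality, (9) is at most zero.

*Step 4: summation.* Assumption A.3(ii) gives $\mathbb E'\Psi(Q)\le\bar p\|g^Q-g^P\|^2/(2\gamma)$ for fixed $Q$. Almost surely this holds for all $Q$ at once, because the list spans a finite-dimensional space. Since $P_t\ll P_{t-1}$ almost surely, we can evaluate the expression inside the first supremum in (9) at $Q=P_t$. Combining this with (8) yields
$$\mathbb E\Lambda_t(\Delta_t)\le\frac{\gamma v}2+\frac{\bar p}{2\gamma}\mathbb E\|\Delta_t\|^2+\frac\alpha2\mathbb E\|g^J\|^2+\frac1\lambda\mathbb E\operatorname{KL}(P_t\|P_{t-1}).$$
Averaging over $t$, using (7), and inserting the values of $\gamma$ and $\lambda$ gives the result. $\square$

## C Proof of Proposition 1

Separate the dates of $\mathcal T$ from their past one at a time, starting with the last. By the triangle inequality, the joint law of the first-pass sample and these $m$ dates is within total variation distance $m\beta_{\rm mix}(\tau)$ of the product of its marginals. The loss lies in $[0,4\sigma^2]$. At the cost of the last term in the statement, we can thus work under the product law.

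We condition on the first-pass sample and on any randomization, so that the list is fixed. The least-squares term in (3) lies in $[0,4B^2]$. Hence a minimizer exists, and it belongs to the finite set $\{u:\ell(u)\le\min\ell+4B^2/\delta\}$.

Set $\alpha=\epsilon/10$, $e^u=g^u-\mu$ and $V_{i,t}=\tilde R_{i,t}-\mu_i(W_{i,t})$. Then $|e_i^u|\le2\sigma$ and $|V_{i,t}|\le2B$. Clipping is 1-Lipschitz and leaves $\mu_i$ unchanged, so $\mathbb EV_{i,t}^2\le\sigma^2$. Up to a term that does not depend on $u$, the criterion in (3) is $L(u)+\delta\ell(u)$, where
$$L(u)=\frac1{mn}\sum_{t\in\mathcal T}\sum_ie_i^u(W_{i,t})^2-\frac2m\sum_{t\in\mathcal T}\Lambda_t(e^u).$$
By the definition of $\chi$, every $u$ satisfies
$$2|\Lambda(e^u)|\le2\chi\|e^u\|\le\alpha\|e^u\|^2+\chi^2/\alpha. \tag{10}$$

Write $E=\mathbb E\|e^{\hat u}\|^2$ and $H=\operatorname{Ent}(\hat u)$. Lemma 2 for the list $\{e^u\}$, with $b=2B$ and $v=\sigma^2$, gives
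$$2\,\mathbb E\Big[\frac1m\sum_t\Lambda_t(e^{\hat u})-\Lambda(e^{\hat u})\Big]\le2\alpha E+\frac{\bar p}{\alpha m}\Big(\sigma^2+\frac{64B^2H}n\Big).$$
We apply Lemma 2 again, with constant multipliers $-2\sigma$ and the functions $(e_i^u)^2/(2\sigma)$. These belong to $\mathcal L$ and are bounded by $|e_i^u|$. With $b=2\sigma$ and $v=4\sigma^2$, we get
$$E-\mathbb E\Big[\frac1{mn}\sum_t\sum_ie_i^{\hat u}(W_{i,t})^2\Big]\le\alpha E+\frac{\bar p}{\alpha m}\Big(2\sigma^2+\frac{32\sigma^2H}n\Big).$$
Since $\delta=96\bar pB^2/(\alpha mn)$, these two bounds and (10) imply
$$\mathbb EL(\hat u)\ge(1-4\alpha)E-\frac{3\bar p\sigma^2}{\alpha m}-\delta H-\frac{\chi^2}\alpha .$$
For fixed $u$, (10) gives $\mathbb EL(u)\le(1+\alpha)\|e^u\|^2+\chi^2/\alpha$. Moreover, $H\le\mathbb E\ell(\hat u)$ because $\sum_ue^{-\ell(u)}\le1$. Taking expectations in $L(\hat u)+\delta\ell(\hat u)\le L(u)+\delta\ell(u)$ therefore yields
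$$(1-4\alpha)E\le\inf_u\big\{(1+\alpha)\|e^u\|^2+\delta\ell(u)\big\}+\frac{3\bar p\sigma^2}{\alpha m}+\frac{2\chi^2}\alpha .$$
The infimum depends only on the list, whose law is the same under the product law and the true law. Under the true law, it is at most its value at $U$. We take expectations and use $1-4\alpha\ge3/5$ and $(1+\alpha)/(1-4\alpha)\le1+\epsilon$. $\square$

## D Proof of Theorem 2

*Upper bound.* Take a rule whose maximal risk is arbitrarily close to $r_T((1+\epsilon)\eta\sigma^2)$, and project it on $\overline{\mathcal H}$. Let $\mathcal A$ apply this rule after adding independent $N(0,\epsilon\eta\sigma^2/2)$ noise to each response. By Lemma 1 and Assumption B.2, the perturbed pairs $(W_{i,t},Y_{i,t})$ of each stock are i.i.d., with a law admissible for $r_T((1+\epsilon)\eta\sigma^2)$. This bounds $\mathbb E\|g^U-\mu\|^2$.

We apply Theorem 1 with $\tau=1$. For bounded returns, $\chi=0$. Otherwise, if $n\ge\bar p$, we choose $B^2=\sigma^2\sqrt{n/\bar p}$, so that $\bar pB^2/n+\chi^2\le2\sigma^2\sqrt{\bar p/n}$. If $n<\bar p$, the zero forecast already satisfies (5).

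*Lower bound.* We first show that $r_T(v)$ is the supremum of the Bayes risks over finitely supported priors. All admissible sample laws are dominated by $\Pi=(P_W\otimes N(0,1))^{\otimes T}$. By projection, it suffices to consider rules with values in $\overline{\mathcal H}$. These form a closed, bounded, convex subset of the Hilbert space $L^2(\Pi;L^2(P_W))$, and this subset is weakly compact. On it, each risk is convex, and it is norm-continuous by dominated convergence. It is therefore weakly lower semicontinuous. The Bayes risk of a rule is affine in the prior, so F5 gives the claim.

Fix a finitely supported prior for $v=\eta\sigma^2$. Draw from it, independently for each stock, a conditional density $k_i(y\mid w)$ with mean $h_i(w)$. Given $(S_t,W_t)$, draw $Y_{i,t}\sim k_i(\cdot\mid W_{i,t})$ independently across stocks and dates. Let $f_t\in\{-1,1\}$ be i.i.d. with mean $\sqrt\eta$ and independent of everything else. Define
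$$R_{i,t}=f_tY_{i,t}/\sqrt\eta,\qquad G_t=\sqrt\eta\,f_t, \tag{11}$$
and let $\mathcal F_{t-1}$ be generated by the past and $(S_t,W_t)$.

For every draw of the $k_i$, both $R_{i,t}$ and $G_tR_{i,t}=Y_{i,t}$ have conditional mean $h_i(W_{i,t})$. Also $G_t^2=\eta$ and $\mathbb E[R_{i,t}^2\mid W_{i,t}]\le\sigma^2$. Thus Assumptions A.1, A.2 and B.2 hold, with $\mu_i=h_i$. Moreover,
$$R_{i,t}=\frac{h_i(W_{i,t})}{\sqrt\eta}f_t+\varepsilon_{i,t},\qquad\varepsilon_{i,t}=\frac{f_t\,(Y_{i,t}-h_i(W_{i,t}))}{\sqrt\eta}.$$
Given $f_t$ and $\mathcal F_{t-1}$, the errors are centered and independent. This is a one-factor model with zero intercepts and risk premium $\sqrt\eta$.

Now reveal $(S_t,W_t,f_t,Y_t)_{t\le T}$ to the forecaster. The likelihood is proportional to $\prod_i\prod_tk_i(Y_{i,t}\mid W_{i,t})$, and the prior is a product. The posterior of $k_i$ thus depends only on $(W_{i,t},Y_{i,t})_{t\le T}$. The Bayes risk of the panel therefore equals the Bayes risk of one regression. Taking the supremum over priors proves (4). $\square$

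## E Proof of Proposition 2

*Upper bounds.* Consider one regression with $\mathbb E[Y^2\mid W]\le v$, a class of at most $M$ functions bounded by $\sqrt v$, and true mean $h$ in the class. We use a tournament in the manner of Birgé (2006), with the function $\psi_0(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012). It is odd, and $e^{\psi_0(x)}\le1+x+x^2/2$. Say that $h''$ beats $h'$ if
$$\sum_t\psi_0\Big(\frac{(Y_t-h'(W_t))^2-(Y_t-h''(W_t))^2}{16v}\Big)\ge0 .$$
In each pair, at least one function beats the other. When $h'=h$, the numerator equals $(h''-h)(2Y_t-h-h'')$. Its mean is $-\|h''-h\|^2$, and its second moment is at most $16v\|h''-h\|^2$. Markov's inequality then gives
$$\Pr(h''\text{ beats }h)\le\exp\{-T\|h''-h\|^2/(32v)\}.$$
Let $D(h')$ be the largest distance from $h'$ to a function that beats it, and let $\hat h$ minimize $D$. Then $\|\hat h-h\|\le\max\{D(h),D(\hat h)\}=D(h)$. A union bound and integration yield
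$$\mathbb E\|\hat h-h\|^2\le32v(1+\log M)/T. \tag{12}$$

Without Assumption A.1, we use (12) with $v=\sigma^2$ for each stock. With it, Assumption A.2 holds because returns are bounded. We use the tournament with $v=2\eta\sigma^2$ as the first pass in Theorem 1, with $\epsilon=1$, $B=\sigma$ and $\lfloor T/2\rfloor$ dates in each pass. As $n\ge T$, the risk is at most $C\sigma^2(\eta\log M+\bar p)/T$. In both cases, the zero forecast has risk at most $\eta\sigma^2$, which also covers $T=1$.

*Lower bounds.* Let $k=\lfloor\log_2M\rfloor-1\ge\bar p$. Take $S_t=Z_{t-1}$ uniform on $\bar p$ points, and characteristics that are uniform on $k$ points and independent of each other and of $S_t$. Let $\mathcal H$ contain the $2^k$ functions of the characteristic with values $\pm\delta_1$ and the $2^{\bar p}$ functions of $Z_{t-1}$ with values $\pm\delta_2$. It has at most $M$ elements, and Assumption A.3 holds.

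Consider a response with values $\pm y$ whose mean is $\pm x$ on each of $N$ equally likely cells, where $x\le y/2$. Changing the sign on one cell gives a divergence of at most $4Tx^2/(Ny^2)$ for $T$ observations. This is at most one if $x^2\le(y^2/4)\min\{1,N/T\}$. A forecast whose average on a cell has the wrong sign has mean squared error at least $x^2$ on that cell. By F4, its worst-case risk is at least $x^2/8$. The same holds for $n$ conditionally independent responses with separate signs, by F4 in dimension $nN$.

Under Assumption A.1, we use two families of economies.

1. Take (11) with $Y_{i,t}=\pm\sqrt\eta\,\sigma$ and $\delta_1^2=(\eta\sigma^2/4)\min\{1,k/T\}$. The risk is at least $\delta_1^2/8$.
2. Give all stocks the same return $R_{1,t}=\pm\sigma$, with mean $h(Z_{t-1})$ and $\delta_2^2=(\sigma^2/4)\min\{\eta,\bar p/T\}$. Assumption A.1 holds with $G_t=h(Z_{t-1})R_{1,t}/\sigma^2$. The risk is at least $\delta_2^2/8$.

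Since $k\ge c\log M$, the larger of these bounds has the stated order. Without Assumption A.1, take conditionally independent returns $\pm\sigma$ and $\delta_1^2=(\sigma^2/4)\min\{\eta,k/T\}$. $\square$

## F Proof of Proposition 3

By rescaling, we take $\sigma=1$. Let $x=\mathbb EX_t=n^{-1/2}(\beta_i)_{i\le n}$ and $\Sigma=\mathbb E[X_tX_t^\top]$. For matrices, $\|\cdot\|$ is the operator norm. Assumption B.3 gives $|X_t|^2\le\kappa^2d$ and $\operatorname{tr}\Sigma\le d$, and the Cauchy–Schwarz inequality gives $\|\Sigma\|\le1$. Assumption A.1 gives $(a^\top x)^2=(\mathbb E[G_ta^\top X_t])^2\le\eta\,a^\top\Sigma a$ for all $a$. Hence $x=\Sigma^{1/2}z$ with $|z|^2\le\eta$. From (6), we have $\omega\le1$ and
$$\frac{\bar p\log(eT)}{\rho T}\le\frac1{c_0},\qquad\frac{\bar p}{\rho T}\le\frac\eta{c_0},\qquad\frac{\bar p\,d}{\rho^2nT}\le\frac\eta{c_0^2}. \tag{13}$$

Set $m_t=1-a_{t-1}^\top X_t$ and $v=\max_{t\le T}\mathbb Em_t^2\in[1,\infty)$. The vectors $\zeta_t=m_tX_t-(x-\Sigma a_{t-1})$ are martingale differences, and
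$$a_t=(I-\omega\Sigma)a_{t-1}+\omega x+\omega\zeta_t. \tag{14}$$

*Step 1: a variance bound.* We show that every fixed matrix $A\succeq0$ satisfies
$$\mathbb E[\zeta_t^\top A\zeta_t]\le\mathbb E[m_t^2X_t^\top AX_t]\le C\bar p\,v\,\big(\|A\|+\operatorname{tr}(A)/n\big). \tag{15}$$
The first inequality holds by conditional centering. As $|R_{i,t}|\le1$, we have $X_t^\top AX_t\le N^2$, where
$$N=\sup_{|a|\le1}n^{-1/2}\sum_i\big|(A^{1/2}a)_i^\top\phi(W_{i,t})\big|$$
and $(\cdot)_i$ is the block of stock $i$. Given $S_t$, each sum has mean at most $\sqrt{\bar p\|A\|}$. Applying F1 with the absolute value gives
$$\mathbb E[N\mid S_t]\le\sqrt{\bar p\|A\|}+\frac2{\sqrt n}\,\mathbb E\Big[\big|A^{1/2}(\varsigma_i\phi(W_{i,t}))_{i\le n}\big|\ \Big|\ S_t\Big]\le\sqrt{\bar p\|A\|}+2\sqrt{\bar p\operatorname{tr}(A)/n}.$$
Each summand in $N$ is at most $\kappa\sqrt{d\|A\|/n}$. We apply F2 with $y=3\log(\kappa^2dT)$ and use the lower bound on $n$. This gives $N^2\le C\bar p(\|A\|+\operatorname{tr}(A)/n)$ outside an event of probability at most $(\kappa^2dT)^{-3}$, which is independent of $a_{t-1}$.

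On that event, we use $X_t^\top AX_t\le\kappa^2d\|A\|$ and $m_t^2\le2+2\kappa^2d|a_{t-1}|^2$. Since $a_{t-1}=\omega\sum_{j<t}m_jX_j$, we have $\mathbb E|a_{t-1}|^2\le T^2\kappa^2dv$. The event therefore contributes at most $4v\|A\|$, which proves (15).

*Step 2: stability.* Let $M_j=\omega\sum_{l=0}^{j-1}(I-\omega\Sigma)^l$ and $\Phi_j=\Sigma M_j=I-(I-\omega\Sigma)^j$. For $j\le T$, we have $0\preceq M_j\preceq I/\rho$ and $0\preceq\Phi_j\preceq I$. By (14), $\mathbb Ea_t=M_tx$, and
$$\mathbb Em_{t+1}^2=1-z^\top(2\Phi_t-\Phi_t^2)z+\omega^2\sum_{j=0}^{t-1}\mathbb E\big[\zeta_{t-j}^\top\Sigma(I-\omega\Sigma)^{2j}\zeta_{t-j}\big].$$
The matrix in the $j$th summand has norm at most $1/(\omega(j+1))$ and trace at most $d$. By (15) and (13),
$$v\le1+C\bar p\,v\Big(\frac{\log(eT)}{\rho T}+\frac d{\rho^2nT}\Big)\le1+\frac v2$$
when $c_0$ is large. Thus $v\le2$.

*Step 3: the estimated portfolio.* Let $\bar\Phi=T^{-1}\sum_{j\le T}\Phi_j$. By (14),
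$$\Sigma^{1/2}\mathbb E\bar a=\bar\Phi z,\qquad\bar a-\mathbb E\bar a=\frac1T\sum_{t\le T}M_{T-t+1}\zeta_t .$$
The matrix $M_j\Sigma M_j$ has norm at most $1/\rho$ and trace at most $d/\rho^2$. Hence
$$\mathbb E[\bar a^\top\Sigma\bar a]\le\eta+\frac{C\bar p}T\Big(\frac1\rho+\frac d{\rho^2n}\Big)\le2\eta. \tag{16}$$
At an eigenvalue $\lambda$ of $\Sigma$, the eigenvalue of $I-\bar\Phi$ is at most $\min\{1,\rho/\lambda\}$. So $|(I-\bar\Phi)\Sigma^{1/2}z|^2\le\eta\rho$. The matrix $\Phi_j^2$ has norm at most one and trace at most $d/\rho$. Hence
$$\mathbb E|\Sigma\bar a-x|^2\le\eta\rho+\frac{C\bar p}T\Big(1+\frac d{\rho n}\Big)\le2\eta\rho. \tag{17}$$

*Step 4: selection of covariates.* Let $\tilde\beta_i=\mathbb E[y_i\mid\bar a]$. Then $n^{-1}\sum_i|\tilde\beta_i-\beta_i|^2=|\Sigma\bar a-x|^2$. By F3, applied given $\bar a$, and by (16),
$$\mathbb E|y_i-\tilde\beta_i|_\infty^2\le C\eta\kappa^2\log(2d)/T .$$
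The vector $\hat\beta_i$ is a closest $s$-sparse vector to $y_i$, so $|\hat\beta_i-\beta_i|^2\le2(y_i-\beta_i)^\top(\hat\beta_i-\beta_i)$. The difference $\hat\beta_i-\beta_i$ has at most $2s$ nonzero entries. Therefore
$$|\hat\beta_i-\beta_i|^2\le8|\tilde\beta_i-\beta_i|^2+16s\,|y_i-\tilde\beta_i|_\infty^2 .$$
Averaging over stocks and using (17) gives $\mathbb E\|\hat\mu-\mu\|^2\le16\eta\rho+C\eta\kappa^2s\log(2d)/T$. Inserting (6) completes the proof. $\square$
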